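\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TN}{\mathcal{T}_N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Total variation recovery of piecewise smooth functions from polynomial
projections: sharp rates and the critical separation of the knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total Variation minimization recovers a spline of degree $r$ with separated knots
from its boundary values and its projection onto the polynomials of degree $N$. We
ask how accurate the same procedure is when the function is only piecewise smooth.
For $r\ge2$ and $2\le p<\infty$ we show that the $L^p$ error has the optimal order
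$N^{-r-1}$, uniformly in the number and sizes of the jumps, if the knots are
$(2\pi p+C_0)/N$ apart in the Chebyshev metric, where $C_0$ is an absolute
constant. Separation $(2\pi p-\pi)/N$ does not suffice. Thus the critical
separation depends on the norm in which the error is measured. In the uniform norm
the sharp rate for well separated knots is $N^{-r-1}\log N$. The proof localizes
the unknown dual polynomial of the minimizer and uses the exact $L^p$ norm of the
conjugate function.
\end{abstract}

\section{Introduction}

A spectral method converges slowly when a derivative of the solution has jumps. If
$f^{(r)}$ jumps at a single interior point, polynomials of degree $N$ approximate
$f$ in $L^p$ only to order $N^{-r-1/p}$. Bendory, Dekel and Feuer \cite{BDF}
proposed to post-process the polynomial by Total Variation (TV) minimization.
Building on \cite{CF1,DG}, they proved that this recovers $f$ exactly when $f$ is a
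spline with separated knots.

The solutions that motivate this proposal are usually not splines. In this work we
ask whether the procedure, unchanged, raises the order of convergence for
piecewise smooth functions, and how far apart the knots must be for it to do so.
It does raise the order, but the separation needed in $L^p$ grows linearly with
$p$. We determine this separation up to a bounded additive term.

Let $V_N$ denote the algebraic polynomials of degree at most $N$. We consider
complex measures on $[-1,1]$ of the form
\begin{equation}\label{eq:mu}
\mu=\sigma+g\,dx,\qquad \sigma=\sum_m c_m\delta_{x_m},\qquad g\in L^p,
\end{equation}
with finitely many knots $x_m\in(-1,1)$. A \emph{TV minimizer} for $\mu$ is any
complex measure $\hat\mu$ that solves
\begin{equation}\label{eq:TV}
\min_\eta\|\eta\|_{TV}\quad\mbox{subject to}\quad
\int P\,d\eta=\int P\,d\mu,\quad P\in V_N .
\end{equation}
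Distances are measured in the metric $\rho(x,y)=|\arccos x-\arccos y|$.

\begin{definition}
The knots are $\nu$-separated if $\rho(x_l,x_m)\ge\nu/N$ for $l\ne m$, and
$\rho(x_m,\pm1)\ge\nu/(2N)$ for all $m$.
\end{definition}

The condition of \cite{BDF} is $\nu=4\pi$. Throughout the paper,
\[
N\ge8,\qquad 2\le p\le\infty,\qquad \lambda=\min\{p,\log N\}.
\]
The letters $C,c$ denote positive absolute constants, and $C_r$ depends only on
$r$.

Our estimate for measures is simplest on the circle $\T=\mathbb R/2\pi\mathbb Z$,
to which the interval is reduced by $x=\cos t$. There, TV minimizers are defined by
(\ref{eq:TV}) with $V_N$ replaced by the space $\TN$ of trigonometric polynomials
of degree at most $N$, and $|t|$ is the distance from $t$ to $0$.

\begin{definition}\label{def:err}
Let $\sigma=\sum_mc_m\delta_{t_m}$ and $\hat\mu$ be measures on $\T$, and put
$h=\hat\mu-\sigma$. Let $I_m=\{t:|t-t_m|\le1/N\}$ and
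$\Omega=\T\setminus\bigcup_mI_m$. Partition $\T$ into $N$ equal arcs $J_j$ with
centres $s_j=2\pi j/N$. The local errors are
\begin{align*}
E_m&=|h(I_m)|+N\Big|\int_{I_m}(t-t_m)\,dh\Big|
      +N^2\int_{I_m}(t-t_m)^2\,d|\hat\mu|,\\
F_j&=|\hat\mu|(J_j\cap\Omega).
\end{align*}
\end{definition}

So $E_m$ measures the errors in the mass, position and spread of the $m$-th Dirac,
and $F_j$ is the mass placed in $J_j$ away from the Diracs.

\begin{theorem}\label{th:measures}
There is an absolute constant $C_0$ with the following property. Let
$\nu\ge2\pi\lambda+C_0$, and let $\mu=\sum_mc_m\delta_{t_m}+g\,dt$ on $\T$, where
$g\in L^p(\T)$ and $|t_l-t_m|\ge\nu/N$ for $l\neq m$. Then every TV minimizer for
$\mu$ satisfies
\[
\|E\|_{\ell^p}+\|F\|_{\ell^p}\le
C\,\frac{\lambda\nu}{\nu-2\pi\lambda}\,N^{1/p-1}\|g\|_p .
\]
\end{theorem}

The quantities in Definition \ref{def:err} come from the stability theory of
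super-resolution \cite{CF2,ADG,Li}, which De Castro and Mijoule \cite{DM} extended
to the setting of \cite{BDF}. Those estimates control the \emph{sum} of the local
errors by a norm of the perturbation. For a fixed density $g$ such a bound does not
tend to zero, and it leads only to the order $N^{-r-1/p}$ that polynomials already
achieve. Finer bounds are known for penalized least squares with a parameter
matched to the noise. They grow with the number of Diracs \cite{TBR}, or require
small noise relative to the amplitudes \cite{DP,LT}. Problem (\ref{eq:TV}) has no
parameter and must fit $g$ exactly, and Theorem \ref{th:measures} assumes nothing
about the amplitudes.

Our main application is to functions $f=S+u$, where $S\in C^{r-1}$ is a spline of
degree $r$ with knots $x_m$, and $u\in W^{r+1}_p[-1,1]$. Then $\mu=f^{(r+1)}$ has
the form (\ref{eq:mu}) with $g=u^{(r+1)}$. Integration by parts gives the
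constraints in (\ref{eq:TV}) from the projection of $f$ onto $V_N$ and the values
$f^{(j)}(\pm1)$, $0\le j\le r$. The \emph{TV reconstruction} of \cite{BDF} is
\[
\hat f(x)=\sum_{j=0}^r\frac{f^{(j)}(-1)}{j!}(x+1)^j
+\frac1{r!}\int(x-y)_+^r\,d\hat\mu(y).
\]

\begin{theorem}\label{th:main}
Let $r\ge2$, and let the knots of $f=S+u$ be $\nu$-separated with
$\nu\ge2\pi\lambda+C_0$. Then every TV reconstruction satisfies
\[
\|f-\hat f\|_p\le C_r\,\frac{\lambda\nu}{\nu-2\pi\lambda}\,
N^{-r-1}\|u^{(r+1)}\|_p .
\]
\end{theorem}

The spline $S$ does not appear on the right-hand side. For a fixed $f$ the error is
$O(N^{-r-1})$ if $p<\infty$, and $O(N^{-r-1}\log N)$ if $p=\infty$. No method using
these data has a worst-case order better than $N^{-r-1}$, because some nonzero
combination of $N+2$ disjoint translates of a bump of width $1/N$ has zero data.
The next theorem shows that the slope $2\pi$ and the factor $\lambda$ are sharp as
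well.

\begin{theorem}\label{th:sharp}
Let $r\ge0$ and let $N$ be even. In each of the following cases there is a real
$f=S+u$, depending on $N$, with $\|u^{(r+1)}\|_\infty\le1$ and a unique TV
reconstruction.
\begin{enumerate}
\item[(i)] For any given integer $2\le D\le N/4$, the knots are $\pi D$-separated
and
\[
\|f-\hat f\|_p\ge C_r^{-1}N^{2/D-1/p}\,N^{-r-1}.
\]
\item[(ii)] There are no knots and $\|f-\hat f\|_p\ge C_r^{-1}\lambda N^{-r-1}$.
\end{enumerate}
\end{theorem}

Fix $r\geq2$ and $p<\infty$. Let $\nu(p)$ be the infimum of those $\nu$ for which
$\nu$-separation implies $\|f-\hat f\|_p=O(N^{-r-1}\|u^{(r+1)}\|_p)$, uniformly in
$N$ and $f$. Theorem \ref{th:main}, and Theorem \ref{th:sharp} with
$D=\lceil2p\rceil-1$, give
\begin{equation}
2\pi p-\pi\le\nu(p)\le2\pi p+C_0 .
\end{equation}
In particular, the separation $\nu=4\pi$, which guarantees exact recovery of
splines, fails to give the optimal order for every $p>2$. In the uniform norm it
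can lose a factor $\sqrt N$. We have not computed $C_0$. For $p=\infty$ a small gap
remains: a logarithmic loss is guaranteed by $\nu$ of order $\log N$, while Theorem
\ref{th:sharp} shows only that order $\log N/\log\log N$ is necessary.

Other reconstruction methods first detect the jumps, see e.g.\ \cite{GT}. For
Fourier data, Batenkov's algebraic method \cite{Ba} attains optimal asymptotic
accuracy, given the number of jumps, bounds on their sizes and a fixed separation.
Our subject is the convex program itself, with knots that may be a multiple of
$1/N$ apart.

Section 2 constructs the test polynomials on which the upper bounds rest. Section 3
contains the proofs of the three theorems. In Section 4 we apply Theorem
\ref{th:measures} to noisy data.

\section{The Localized Dual Polynomials}

In \cite{CF1,BDF} a dual polynomial is built from the true support. Here the
minimizer also has to represent $g$, and its support is unknown. We therefore start
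from the dual polynomial of the minimizer itself.

Let $\hat\mu$ be a TV minimizer for a measure $\mu$ on $\T$. By the Hahn--Banach
theorem, $\|\hat\mu\|_{TV}$ is the norm of the functional $P\mapsto\int P\,d\mu$ on
$(\TN,\|\cdot\|_\infty)$. Hence there is $q\in\TN$ with $|q|\le1$ and
$\int q\,d\hat\mu=\|\hat\mu\|_{TV}$. It follows that $d\hat\mu=\bar q\,d|\hat\mu|$.
Every point of the support of $\hat\mu$ is a maximum of $|q|^2$, so at these points
\begin{equation}\label{eq:q}
|q|=1,\qquad\re(\bar qq')=0,\qquad\re(\bar qq'')\le0 .
\end{equation}
We fix this $q$, and use Bernstein's inequality $\|P'\|_\infty\le N\|P\|_\infty$,
$P\in\TN$, freely. Put
\[
k(t)=\frac1{2N}\cot\frac t2,\qquad W(t)=\frac1{4N^2\sin^2(t/2)},\qquad
w(t)=\frac1{(1+N|t|)^2}.
\]
Then $k'=-NW$, $|k(t)|\le(N|t|)^{-1}$ and $W(t)\ge(N|t|)^{-2}$.

\begin{lemma}\label{lem:psi}
Let $s\in\T$ and $\tau\in\TN$ satisfy $|\tau|\le1$, $\tau(s)=q(s)$ and
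$\tau'(s)=0$. Then
\begin{equation}\label{eq:psi}
\psi(t)=W(t-s)\big(q(t)-\tau(t)\big)-k(t-s)\frac{q'(t)}N
\end{equation}
belongs to $\TN$, and $\|\psi\|_\infty\le C$. If $A$ is continuous and
$A(t)\le W(t-s)(1-|\tau(t)|)$ for $t\ne s$, then $\re(\bar q\psi)\ge A$ on the
support of $\hat\mu$.
\end{lemma}

\begin{proof}
We have
\[
\psi(t)=-\frac1N\frac d{dt}\Big[k(t-s)\big(q(t)-q(s)\big)\Big]
+W(t-s)\big(q(s)-\tau(t)\big).
\]
The bracket lies in $\TN$, since
$\cot\frac{t-s}2=i(e^{it}+e^{is})/(e^{it}-e^{is})$. So does the last term, since
$q(s)-\tau$ has a double zero at $s$. For $|t-s|\ge1/(2N)$, (\ref{eq:psi}) gives
$|\psi(t)|\le C$. Bernstein's inequality then gives
$\|\psi\|_\infty\le C+\frac12\|\psi\|_\infty$.

At a point $t\ne s$ of the support, (\ref{eq:q}) yields
\[
\re(\bar q\psi)=W(t-s)\big(1-\re(\bar q\tau)\big)\ge A .
\]
Suppose that $s$ is in the support. Taylor expansion gives
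$\psi(s)=-(q''(s)+\tau''(s))/(2N^2)$. By (\ref{eq:q}), and since $|\tau(s)|=1$ and
$\tau'(s)=0$,
\[
\re(\bar q\psi)(s)\ge-\frac{\re(\bar\tau\tau'')(s)}{2N^2}
=\lim_{t\to s}W(t-s)(1-|\tau(t)|)\ge A(s).\qedhere
\]
\end{proof}

We shall use the Fej\'er kernel $K(t)=4W(t)\sin^2(Nt/2)\in\TN$. It is even and
nonnegative, has double zeros at the nonzero points $2\pi j/N$ of $\T$, and
satisfies
\[
K(0)=1,\qquad K''(0)=-\frac{N^2-1}6,\qquad
\sum_{j=0}^{N-1}K\Big(t-\frac{2\pi j}N\Big)=1 .
\]
Moreover $K(t)\ge4/\pi^2$ for $|t|\le\pi/N$, and $|K^{(i)}|\le CN^iw$ for $i\le3$.

\begin{lemma}\label{lem:tau}
Let $t_0\in\T$ and $|\zeta|=1$. In each of the following cases there is a $\tau$
for which Lemma \ref{lem:psi} applies with the stated $s$ and $A$. In (a) and (b)
it also satisfies $\tau(t_0)=\zeta$.
\begin{enumerate}
\item[(a)] $s=t_0\pm\pi/N$ and $A=0$.
\item[(b)] $s=t_0+2\pi/N$ and $A(t)=c\,w(t-t_0)\min\{1,N^2|t-t_0|^2\}$.
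\item[(c)] $s$ is arbitrary and $A(t)=K(t-s)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) take $\tau=\zeta\cos^2\frac{N(t-t_0)}2+q(s)\sin^2\frac{N(t-t_0)}2$. In (c)
take $\tau=q(s)\cos^2\frac{N(t-s)}2$. In (b) take
$\tau=\zeta K(t-t_0)+q(s)K(t-s)$, so that
\[
1-|\tau(t)|\ge\sum_{j=2}^{N-1}K\Big(t-t_0-\frac{2\pi j}N\Big).
\]
If $t$ is farther than $\pi/N$ from both $t_0$ and $s$, some term is at least
$4/\pi^2$. Otherwise the term $j=2$ is at least
$(2/(5\pi))^2\sin^2(N(t-t_0)/2)$. In both cases
\[
1-|\tau(t)|\ge c\min\{1,N^2|t-t_0|^2\}\min\{1,N^2|t-s|^2\}.
\]
Finally, $W(t-s)\min\{1,N^2|t-s|^2\}\ge w(t-s)\ge c\,w(t-t_0)$.
\end{proof}

\section{Proofs of the main results}

The second term of (\ref{eq:psi}) decays slowly, and couples distant knots through
a discrete Hilbert transform. We need the leading term of its norm. Let
\[
\tilde\beta(s)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\T\beta(t)\cot\frac{s-t}2\,dt .
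\]
The theorem of Pichorides \cite{Pi} states that
$\|\tilde\beta\|_p\le\cot(\frac\pi{2p})\|\beta\|_p$ for real $\beta\in L^p(\T)$
and $2\le p<\infty$. We also use Schur's test: a matrix whose absolute row and
column sums are at most $B$ has norm at most $B$ on every $\ell^p$. From now on
$\|\cdot\|_p$ also denotes the norm of $\ell^p$.

\begin{lemma}\label{lem:H}
Let $\nu\ge2\pi$ and $\Delta=\nu/N$. Let $\{z_j\}$ and $\{t_l\}$ be two subsets of
$\T$, each with mutual distances at least $\Delta$. Put $H_{jl}=k(t_l-z_j)$ if
$|t_l-z_j|\ge\Delta$, and $H_{jl}=0$ otherwise. Then for real sequences $b$,
\[
\|Hb\|_p\le\frac{2\lambda+C}\nu\|b\|_p .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\le\pi$, as otherwise $H=0$. The absolute row and column sums
are at most $\frac2\nu\sum_{i\le N}\frac1i\le\frac2\nu(1+\log N)$. This settles the
case $\lambda=\log N$.

Let $\lambda=p$. Let $B_j$ and $B_l'$ be the arcs of length $\Delta$ centred at
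$z_j$ and $t_l$, and put
\[
\bar H_{jl}=\frac1{\Delta^2}\int_{B_j}\mathrm{p.v.}\!\int_{B'_l}k(t-s)\,dt\,ds .
\]
If $\beta=\sum_lb_l\mathbf 1_{B_l'}$, then $(\bar Hb)_j$ is $-\pi/\nu$ times the
mean of $\tilde\beta$ over $B_j$. By Jensen's inequality and Pichorides' theorem,
$\bar H$ has norm at most $\frac\pi\nu\cot\frac\pi{2p}\le2p/\nu$. Furthermore,
\[
|H_{jl}-\bar H_{jl}|\le\frac C\nu\Big(1+\frac{|t_l-z_j|}\Delta\Big)^{-2}.
\]
For $|t_l-z_j|\ge2\Delta$ this follows from $|k'(t)|\le C/(N|t|^2)$. For the other
entries, $|H_{jl}|\le1/\nu$, and $|\bar H_{jl}|\le\pi/\nu$ by the norm bound for
$p=2$. By Schur's test, $H-\bar H$ has norm at most $C/\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{th:measures}}

The constants below do not depend on $C_0$, which is chosen in Step 3. The
constraints say that
\begin{equation}\label{eq:mom}
\int\phi\,dh=\int\phi g\,dt,\qquad\phi\in\TN .
\end{equation}
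Taylor's formula at $t_m$ gives, for $\phi\in C^2(I_m)$,
\begin{equation}\label{eq:taylor}
\Big|\int_{I_m}\phi\,dh\Big|\le E_m\max_{0\le i\le2}N^{-i}\sup_{I_m}|\phi^{(i)}| .
\end{equation}
Define the real numbers $b_m=\re(c_mq'(t_m))/N$. By (\ref{eq:q}) we have the
identity of measures
\begin{equation}\label{eq:b}
\re\Big(\frac{q'}N\,h\Big)=-\sum_mb_m\delta_{t_m}.
\end{equation}
In particular $|b_m|\le E_m$, by (\ref{eq:taylor}).

Let $k_*(t)=k(t)$ for $|t|\ge2/N$, and $k_*(t)=0$ otherwise. For $|a|\le2\pi/N$,
\begin{equation}\label{eq:shift}
w(t+a)\le Cw(t),\qquad|k_*(t+a)-k_*(t)|\le Cw(t).
\end{equation}

\medskip\noindent\emph{Step 1: the contributions of the knots and of the density.}
Let $\psi$ be as in Lemma \ref{lem:psi}. For every $l$,
\begin{equation}\label{eq:knot}
\Big|\re\int_{I_l}\psi\,dh-k_*(t_l-s)b_l\Big|\le Cw(t_l-s)E_l .
\end{equation}
If $|t_l-s|<2/N$, this follows from (\ref{eq:taylor}) and $\|\psi\|_\infty\le C$.
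Otherwise $I_l$ is at distance at least $|t_l-s|/2\ge 1/N$ from $s$. The second
term of (\ref{eq:psi}) then contributes exactly $k(t_l-s)b_l$, by (\ref{eq:b}). The
$i$-th derivative of the first term is at most $CN^iw(t_l-s)$ on $I_l$ for
$i\le2$, and (\ref{eq:taylor}) applies.

Next, $|\psi(t)+k_*(t-s)q'(t)/N|\le Cw(t-s)$. Therefore
\begin{equation}\label{eq:G}
\Big|\int\psi g\,dt\Big|\le CG(s),
\end{equation}
where
\[
G(s)=\Big|\int k_*(t-s)\frac{q'(t)}Ng(t)\,dt\Big|+\int w(t-s)|g(t)|\,dt .
\]
Put $\gamma_i=\int_{J_i}|g|$ and $\gamma_i'=\int_{J_i}gq'/N$. Then
$|\gamma'_i|\le\gamma_i$ and $\|\gamma\|_p\le CN^{1/p-1}\|g\|_p$. By
(\ref{eq:shift}),
\[
\sup_{J_j}G\le\Big|\sum_{i\ne j}k(s_i-s_j)\gamma_i'\Big|
+C\sum_iw(s_i-s_j)\gamma_i .
\]
Apply Lemma \ref{lem:H}, with $2\pi$ in place of $\nu$, to the real and imaginary
parts of $\gamma'$, and Schur's test to the second sum. Each $J_j$ contains at most
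one $t_m$, so
\begin{equation}\label{eq:Gamma}
\|(G(s_j))_j\|_p+\|(G(t_m))_m\|_p\le C\Gamma,\qquad
\Gamma:=\lambda N^{1/p-1}\|g\|_p .
\end{equation}

\medskip\noindent\emph{Step 2: the errors at one knot.}
Put $\Omega_m=\Omega\cup I_m$ and
\[
(Hb)_m=\sum_{l\ne m}k(t_l-t_m)b_l,\qquad
R_m=G(t_m)+\sum_{l\ne m}w(t_l-t_m)E_l .
\]
Choose $|\zeta|=1$ with $c_m\zeta=|c_m|$. Use case (a) or (b) of Lemma
\ref{lem:tau} with $t_0=t_m$, and write $s=t_m+a$. Then
\[
\re\big(c_m\psi(t_m)\big)=W(a)\big(\re(c_mq(t_m))-|c_m|\big)+k(a)b_m\le k(a)b_m .
\]
Lemma \ref{lem:psi}, followed by (\ref{eq:mom}) and
(\ref{eq:shift})--(\ref{eq:G}), now gives
\begin{equation}\label{eq:key}
\begin{split}
\int_{\Omega_m}A\,d|\hat\mu|-k(a)b_m&\le\re\int_{\Omega_m}\psi\,dh\\
&=\re\int\psi g\,dt-\sum_{l\ne m}\re\int_{I_l}\psi\,dh\\
&\le|(Hb)_m|+CR_m .
\end{split}
\end{equation}
In case (a) both signs of $a=\pm\pi/N$ are allowed, and $k$ is odd. Hence
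\begin{equation}\label{eq:bm}
|b_m|\le2N\tan\Big(\frac\pi{2N}\Big)\,|(Hb)_m|+CR_m .
\end{equation}
In case (b), (\ref{eq:key}) gives
\[
e_m:=\int_{\Omega_m}w(t-t_m)\min\{1,N^2|t-t_m|^2\}\,d|\hat\mu|
\le C\big(|b_m|+|(Hb)_m|+R_m\big).
\]
The third term of $E_m$ is at most $4e_m$. For the other two, let $\phi$ be
$K(t-t_m)$ or $K'(t-t_m)/N$. By (\ref{eq:mom}), (\ref{eq:taylor}) and the decay of
$K$ and its derivatives,
\[
\Big|\int_{I_m}\phi\,dh\Big|\le\int|\phi g|\,dt+\int_\Omega|\phi|\,d|\hat\mu|
+\sum_{l\ne m}\Big|\int_{I_l}\phi\,dh\Big|\le C(e_m+R_m).
\]
On $I_m$ these two functions differ from $1$ and from $-\frac{N^2-1}{6N}(t-t_m)$,
respectively, by at most $CN^2(t-t_m)^2$. Thus $E_m\le C(e_m+R_m)$, and
\begin{equation}\label{eq:Em}
E_m\le C\big(|b_m|+|(Hb)_m|+R_m\big).
\end{equation}

\medskip\noindent\emph{Step 3: summation over the knots.}
By Lemma \ref{lem:H}, (\ref{eq:Gamma}) and Schur's test,
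\[
\|Hb\|_p\le\frac{2\lambda+C}\nu\|b\|_p,\qquad
\|R\|_p\le C\Gamma+C\nu^{-2}\|E\|_p .
\]
All these sequences are finite. If $C_0$ is large enough, the last term can be
absorbed in (\ref{eq:Em}), which gives $\|E\|_p\le C(\|b\|_p+\Gamma)$. We insert
these bounds in (\ref{eq:bm}). Since $2N\tan\frac\pi{2N}\le\pi+CN^{-2}$ and
$\lambda\le\log N$, we obtain
\[
\|b\|_p\le\frac{2\pi\lambda+C_1}\nu\|b\|_p+C\Gamma
\]
with an absolute constant $C_1$. Require also $C_0\ge2C_1$. Then
$\nu-2\pi\lambda-C_1\ge(\nu-2\pi\lambda)/2$, and consequently
\begin{equation}\label{eq:E}
\|b\|_p\le\|E\|_p\le\frac{C\nu}{\nu-2\pi\lambda}\,\Gamma .
\end{equation}

\medskip\noindent\emph{Step 4: the mass away from the knots.}
Use case (c) of Lemma \ref{lem:tau} with $s=s_j$. Here $A\ge0$ everywhere and
$A\ge\pi^{-2}$ on $J_j$. By (\ref{eq:mom}), (\ref{eq:knot}) and (\ref{eq:G}),
\[
\frac{F_j}{\pi^2}\le\re\int_\Omega\psi\,dh\le
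CG(s_j)+\Big|\sum_lk_*(t_l-s_j)b_l\Big|+C\sum_lw(t_l-s_j)E_l .
\]
The first and third terms on the right have $\ell^p$ norms at most $C\Gamma$ and
$C\|E\|_p$.

In the middle sum, for each $j$ at most two indices $l$ satisfy
$|t_l-s_j|<\nu/N$. For each $l$, the sequence $(k_*(t_l-s_j))_j$ has norm at most
$C$ in $\ell^2$, hence in $\ell^p$. These indices therefore contribute at most
$C\|b\|_p$.

For the other indices, note that each $s_j$ has at most $\nu/\pi$ other grid points
at distance less than $\nu/N$. A greedy colouring thus splits the grid into at most
$\nu$ classes, each with mutual distances at least $\nu/N$. Lemma \ref{lem:H},
applied to every class, bounds the contribution by
\[
\nu^{1/p}\,\frac{2\lambda+C}\nu\|b\|_p\le C\lambda^{1/p}\|b\|_p\le C\|b\|_p ,
\]
because $2\le\lambda\le\min\{\nu,p\}$. Hence $\|F\|_p\le C(\Gamma+\|E\|_p)$, and
(\ref{eq:E}) finishes the proof. \qed

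\subsection{Proof of Theorem \ref{th:main}}

We use the reflection of \cite{BDF}. For a measure $\eta$ on $[-1,1]$, define
$\eta^\sharp$ on $\T$ by
\[
\int\phi\,d\eta^\sharp=\frac12\int\big(\phi(\arccos x)+\phi(-\arccos x)\big)\,d\eta(x).
\]
For $\phi\in\TN$ the integrand on the right lies in $V_N$. So $\hat\mu^\sharp$
satisfies the constraints for $\mu^\sharp$, and
$\|\hat\mu^\sharp\|_{TV}\le\|\hat\mu\|_{TV}$. Conversely, the map $\cos$ sends any
measure satisfying these constraints to a competitor in (\ref{eq:TV}), without
increasing its norm. Thus $\hat\mu^\sharp$ is a TV minimizer for $\mu^\sharp$.

The Diracs of $\mu^\sharp$ lie at $\pm\arccos x_m$ and are at least $\nu/N$ apart.
Its density $g^\sharp(t)=\frac12g(\cos t)|\sin t|$ satisfies
$\|g^\sharp\|_p\le\|g\|_p$. Hence Theorem \ref{th:measures} applies, with
$h=\hat\mu^\sharp-\sigma^\sharp$.

Let $1/p+1/p'=1$, and let $v\in C[-1,1]$ with $\|v\|_{p'}\le1$. By Taylor's
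formula,
\[
\int(\hat f-f)v\,dx=\int\Phi\,d(\hat\mu-\mu),\qquad
\Phi(y)=\frac1{r!}\int_y^1(x-y)^rv(x)\,dx .
\]
The derivatives of $\Phi$ up to order $r$ are bounded by $C_r$. The $(r+1)$-st
derivative of $\Phi(\cos t)$ therefore differs from $v(\cos t)\sin^{r+1}t$ by at
most $C_r$, and has norm at most $C_r$ in $L^{p'}(\T)$.

Let $\phi$ be $\Phi(\cos t)$ minus its de la Vall\'ee Poussin mean in $\TN$. This
mean commutes with differentiation, has norm at most $3$, and reproduces
$\mathcal T_{\lfloor N/2\rfloor}$. As $r+1\ge3$, Jackson's inequality
\cite[Chapter 7]{DL} gives
\[
\|\phi^{(i)}\|_{p'}\le C_rN^{i-r-1},\qquad0\le i\le3 .
\]
Since $\hat\mu^\sharp-\mu^\sharp$ annihilates $\TN$,
\[
\int(\hat f-f)v\,dx=\int\phi\,dh-\int\phi g^\sharp\,dt .
\]
The last integral is at most $C_rN^{-r-1}\|g\|_p$ in modulus. If $I$ is one of the
arcs $I_m$ or $J_j$, and $i\le2$, then
\[
\sup_I|\phi^{(i)}|\le CN^{1/p'}\big(\|\phi^{(i)}\|_{L^{p'}(I)}
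+N^{-1}\|\phi^{(i+1)}\|_{L^{p'}(I)}\big).
\]
We use (\ref{eq:taylor}) on $I_m$ and the bound $F_j\sup_{J_j}|\phi|$ on
$J_j\cap\Omega$. H\"older's inequality then gives
\[
\Big|\int\phi\,dh\Big|\le C_r\big(\|E\|_p+\|F\|_p\big)N^{1/p'}N^{-r-1}.
\]
Insert Theorem \ref{th:measures} and take the supremum over $v$. \qed

\medskip
The hypothesis $r\ge2$ cannot be dropped. Fix $N$, let $d\to0$, and put
$\sigma=d^{-2}\delta_0$ and $\hat\mu=\frac12d^{-2}(\delta_d+\delta_{-d})$. On $V_N$,
the measure $\hat\mu-\sigma$ acts as integration against a polynomial $g$ that
stays bounded. Being positive, $\hat\mu$ is a TV minimizer for $\sigma+g\,dx$. But
for $r\le1$ the $(r+1)$-fold primitive of $\hat\mu-\sigma$ has $L^p$ norm of order
$d^{\,r-2+1/p}\to\infty$.

\subsection{Proof of Theorem \ref{th:sharp}}

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind. As
$N$ is even, $|T_N|=1$ in $[-1,1]$ exactly at the $N+1$ points $y_j=\sin(j\pi/N)$,
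$|j|\le N/2$. Put $\varepsilon_j=T_N(y_j)$. In both examples, $\mu=\sigma+g\,dx$
will agree on $V_N$ with a measure
\begin{equation}\label{eq:comb}
\hat\mu=\sum_j\varepsilon_ja_j\delta_{y_j},\qquad a_j\ge0 .
\end{equation}
Such a $\hat\mu$ is the unique TV minimizer. Indeed, every competitor satisfies
$\|\eta\|_{TV}\ge\int T_N\,d\eta=\|\hat\mu\|_{TV}$. Equality forces $\eta$ to be
supported on $\{y_j\}$, where it is determined by the constraints.

We take for $f$ an $(r+1)$-fold primitive of $\mu$. We shall have
$\|g\|_\infty\le5$, and divide $f$ by $5$ at the end.

Let $\mathcal J$ be a set of indices $|j|<N/2$ for which $a_j\ge1/N$, and $y_j$ is
at Euclidean distance at least $1/N$ from the knots and from the other $y_i$. Then
\begin{equation}\label{eq:low}
\|f-\hat f\|_p\ge C_r^{-1}N^{-r-1/p}\|(a_j)_{j\in\mathcal J}\|_p .
\end{equation}
To see this, fix a smooth $\chi$ supported in $(-\frac1{20},\frac1{20})$, with
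$0\le\chi\le1$ and $\chi(0)=1$. For $j\in\mathcal J$, the integral of
$\chi(N(x-y_j))$ against $\hat\mu-\mu=(\hat f-f)^{(r+1)}$ has modulus at least
$a_j-\frac1{2N}\ge a_j/2$. After $r+1$ integrations by parts, it is at most
$C_rN^{r+1/p}$ times the $L^p$ norm of $\hat f-f$ on the support of this bump. The
supports are disjoint, and (\ref{eq:low}) follows.

Let $g_0(x)=\frac4\pi\sqrt{1-x^2}\,U_N(x)$. Then $|g_0|\le4/\pi$, $g_0$ is
orthogonal to $V_{N-1}$, and $\int T_Ng_0\,dx=1$. So for $P\in V_N$ the integral
$\int Pg_0\,dx$ is $2^{1-N}$ times the coefficient of $x^N$ in $P$. Writing this
coefficient as a divided difference on any set $Z$ of $N+1$ nodes, we get
\begin{equation}\label{eq:dd}
\int Pg_0\,dx=2^{1-N}\sum_{z\in Z}\frac{P(z)}{\prod_{z'\in Z\setminus\{z\}}(z-z')},
\qquad P\in V_N .
\end{equation}
For $Z=\{y_j\}$ the weights in (\ref{eq:dd}) are $\varepsilon_j\kappa_j/N$, where
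$\kappa_j=\frac12$ at the endpoints and $\kappa_j=1$ elsewhere.

\medskip\noindent\emph{Proof of (i).}
We move some of the nodes towards the origin, in the spirit of Levinson's examples
for nonharmonic Fourier series \cite{Le}. Let $M=\lfloor N/(4D)\rfloor$ and
$\vartheta=1-1/\log N\in(0,1)$. Form $Z$ from $\{y_j\}$ by replacing $\pm y_{mD}$
with $\pm x_m$, where
\[
x_m=\sin\frac{(mD-\vartheta)\pi}N,\qquad1\le m\le M .
\]
The order of the nodes is unchanged, so the weights in (\ref{eq:dd}) keep their
signs. Let $\hat\mu$ consist of the terms of (\ref{eq:dd}) at the unmoved nodes,
and let $-\sigma$ consist of those at $\pm x_m$. Then $\hat\mu$ has the form
(\ref{eq:comb}), and agrees on $V_N$ with $\mu=\sigma+g_0\,dx$.

The knots $\pm x_m$ are $\pi D$-separated. Indeed, in the metric $\rho$, neighbours
on the same side are $\pi D/N$ apart, the central gap is
$2(D-\vartheta)\pi/N\ge\pi D/N$, and the distance to $\pm1$ is at least $\pi/4$.

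The weight at the origin satisfies $Na_0=\prod_{m=1}^M(y_{mD}/x_m)^2\ge1$. As the
cotangent is decreasing,
\[
\log\frac{y_{mD}}{x_m}=\int_{(mD-\vartheta)\pi/N}^{mD\pi/N}\cot t\,dt
\ge\frac\vartheta D\int_{mD\pi/N}^{(m+1)D\pi/N}\cot t\,dt .
\]
Since $\pi/4<(M+1)D\pi/N\le\pi/2$, summation gives
\[
Na_0\ge\Big(\frac{\sin((M+1)D\pi/N)}{\sin(D\pi/N)}\Big)^{2\vartheta/D}
\ge\Big(\frac N{\sqrt2\,\pi D}\Big)^{2\vartheta/D}\ge cN^{2/D}.
\]
Now apply (\ref{eq:low}) with $\mathcal J=\{0\}$.

\medskip\noindent\emph{Proof of (ii).}
Let $\sigma=0$ and $g=3g_0-\sgn(x)\sqrt{1-x^2}\,U_{N-1}(x)$, so that
$\|g\|_\infty\le5$. The polynomial $\omega=(1-x^2)U_{N-1}$ vanishes at the $y_j$,
and $\omega'(y_j)=-N\varepsilon_j/\kappa_j$. By Lagrange interpolation, $g\,dx$
agrees on $V_N$ with $\sum_j\varepsilon_ja_j\delta_{y_j}$, where
\[
a_j=\frac{\kappa_j}N(3+\Lambda_j),\qquad
\Lambda_j=\int_{-1}^1\frac{\sgn(x)\,\xi(x)}{x-y_j}\,dx,\qquad
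\xi=(1-x^2)^{3/2}U_{N-1}^2 .
\]
As $\xi$ is even, $\Lambda_{-j}=\Lambda_j$. Let $j\ge0$. In the identity
\[
\frac{\omega(x)}{x-y_j}=-(x+y_j)U_{N-1}(x)+\frac{(1-y_j^2)U_{N-1}(x)}{x-y_j}
\]
the last term lies in $V_{N-2}$. Integrating against $\sqrt{1-x^2}\,U_{N-1}$ gives
$\int\xi/(x-y_j)\,dx=-\pi y_j/2$. Hence
\[
\Lambda_j=-\frac\pi2y_j+2\int_0^1\frac{\xi(x)}{x+y_j}\,dx .
\]
In particular $a_j\ge\kappa_j/N$ for all $j$, so (\ref{eq:comb}) holds. With
$x=\sin t$ we have $\xi\,dx=\cos^2t\,\sin^2(Nt)\,dt$, and
\[
\int_0^1\frac{\xi(x)\,dx}{x+y_j}\ge\frac12\int_0^{\pi/4}\frac{\sin^2(Nt)\,dt}{t+j\pi/N}
\ge\frac14\sum_{i=1}^{\lfloor N/4\rfloor}\frac1{i+j}
\ge\frac14\log\frac N{4(j+1)} .
\]
Take $\mathcal J=\{j:|j|\le Ne^{-\lambda}\}$. Since $1\le Ne^{-\lambda}<N/7$, this
set is admissible in (\ref{eq:low}), and it has at least $Ne^{-\lambda}$ elements.
On it, $Na_j\ge1+\frac12(\lambda-\log8)_+\ge c\lambda$. As $\lambda\le p$, we get
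$\|(a_j)_{j\in\mathcal J}\|_p\ge c\lambda N^{1/p-1}$, and (\ref{eq:low}) proves
(ii). \qed

\section{Recasting noise as a density}

Suppose that the Fourier coefficients $\int e^{-int}d\sigma$, $|n|\le N$, of a Dirac
train $\sigma$ on $\T$ are observed with arbitrary errors $z_n$. These observations
are the exact data of $\sigma+g\,dt$, where
$g(t)=\frac1{2\pi}\sum_{|n|\le N}z_ne^{int}$. If the Diracs are $(4\pi+C_0)/N$
apart, Theorem \ref{th:measures} with $p=2$ shows that every measure of least TV
norm which fits the noisy data exactly satisfies
\[
\sum_mE_m^2+\sum_jF_j^2\le\frac CN\sum_{|n|\le N}|z_n|^2 .
\]
No knowledge of the noise level is used. The factor $1/N$ is optimal. Adding
$\epsilon$ to one amplitude $c_m$ corresponds to errors with
$\sum|z_n|^2=(2N+1)|\epsilon|^2$. The altered train is recovered exactly, by Theorem
\ref{th:measures} with $g=0$, and so $E_m=|\epsilon|$.

\end{document}
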